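# Tight Limits of Path Weighting in Randomized Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kozat and Singer track the best of $m$ algorithms by exponentially weighting all switching paths, and they leave the prior weights of the paths as a design choice. We determine, up to constant factors, the best that this choice can achieve in the worst case over losses in $[0,1]$. Over all priors and all constant learning rates, the smallest regret against $r$ switches in $n$ steps is of order $\min\{n,\sqrt{n(r\ln(n/r)+(r+1)\ln m)}\}$. Thus no prior removes the term $r\ln(n/r)$, which other methods avoid. If one prior and one rate must serve every $r$, then for fixed $m$ the best possible ratio to the minimax regret is of order $n^{1/6}$. The main step is to show that the term of order $\eta n$ in the usual analysis is actually incurred by every prior, at every learning rate $\eta\le1$. We then show that a prior drawn at random once, at the start, evades both limits, provided that $n$ is known, $\eta$ is large enough, and the sequence is fixed in advance. Its expected regret has the minimax order when $r$ is known, and is within a factor $O(\sqrt{\ln(r+2)})$ of it when $r$ is unknown.**

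***Index Terms*—Exponential weights, lower bounds, prediction, randomized, switching, universal.**

## I. Introduction

A common way to compete with switching strategies is to give every switching path a prior weight and to discount that weight exponentially in the loss of the path. Much effort has gone into the choice of these weights. Kozat and Singer [1] state their randomized algorithm for a generic weighting and offer three choices, each with its own regret bound. In this paper, we ask what the best of all weightings can do when computation is free.

As in [1], $m\ge2$ constituent algorithms produce estimates $\hat y_j[t]$ of an individual sequence $y[t]$, $t=1,\dots,n$. We scale the loss to $[0,1]$ and write $l_t(j)=l(y[t],\hat y_j[t])$. Worst cases are taken over all loss arrays with entries in $[0,1]$. Every such array occurs, for example, under the absolute or the square error on $[0,1]$. A *path* is a sequence $u\in\{1,\dots,m\}^n$, and its accumulated loss is $L_t(u)=\sum_{s\le t}l_s(u_s)$.

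A *weighting* is any probability distribution $W$ on the $m^n$ paths. It need not be Markov, and it may favor paths far outside the competition class. Given $W$ and a learning rate $\eta>0$, the weighting algorithm selects constituent $j$ at time $t$ with probability

$$p_t(j)=\frac{\sum_{u:\,u_t=j}W(u)e^{-\eta L_{t-1}(u)}}{\sum_uW(u)e^{-\eta L_{t-1}(u)}}.\tag{1}$$

These are the probabilities used in the proof in [1]. (Step 2.4 of the listing there omits the last transition factor.) We also consider *schedules*, in which $\eta$ in (1) is replaced by preassigned numbers $1\ge\eta_1\ge\dots\ge\eta_n>0$. The regret against a path is

$$R(u)=\max_l\Big\{\sum_{t=1}^n\langle p_t,l_t\rangle-L_n(u)\Big\},$$

and $R_r$ is the maximum of $R(u)$ over paths with at most $r$ switches. For constant $\eta$,

$$\prod_{t=1}^n\sum_jp_t(j)e^{-\eta l_t(j)}=\sum_uW(u)e^{-\eta L_n(u)},\tag{2}$$

and Hoeffding's inequality gives the bound on which [1] rests:

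$$R(u)\le\frac{\eta n}8+\frac1\eta\ln\frac1{W(u)}.\tag{3}$$

With $\eta$ tuned to $n$ and $r$, this yields regret of order $\sqrt{n(r\ln n+(r+1)\ln m)}$. Restarting, as suggested in [1], removes the dependence of $\eta$ on $n$, but not its dependence on $r$.

The form (1) includes fixed share [2], [3], the source coding weightings of [4], [5], and the hidden Markov priors of [6]; see also [7]. Algorithms outside this form do better. Projecting or truncating the weights removes the $\ln n$ [8], [9]. The minimax regret over all sequential algorithms is of order

$$\min\{n,\sqrt{n(r+1)\ln m}\},\tag{4}$$

and Pasteris *et al.* [10] attain it for all $r$ at once with a hierarchy of restarted algorithms.

One might expect a sufficiently elaborate $W$ to imitate these methods. In a restricted setting it can. Suppose that $m=2$ and every loss vector is $(0,1)$ or $(1,0)$. Take any strategy with positive selection probabilities, and use them as the conditional probabilities of $W$. As $\eta\to\infty$, (1) conditions on the past winners and reproduces the strategy. We show that no such imitation is possible for general bounded losses, and we find the exact order of the shortfall.

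The closest lower bounds we know concern exponential weights with a *uniform* prior on the competition class. Gravin, Peres, and Sivan [11] find the exact asymptotic regret for static experts, using an alternating loss sequence. Suboptimality at every learning rate on certain combinatorial classes is proved in [12] and [13]. These proofs calculate the weights on explicit sequences. An arbitrary prior can anticipate any given sequence, so we argue instead from the convexity of the logarithmic moment generating function of $W$.

Section II gives the lower bounds and matching weightings. Section III shows what changes when $W$ itself is random. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We take $r\ln(n/r)=0$ when $r=0$.

## II. Lower Bounds for Every Weighting

**Theorem 1:** Let $W$ be any weighting, and let the paths $u$ and $v$ differ at $d\ge1$ times. For every constant learning rate,

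$$\max\{R(u),R(v)\}\ \ge\ \begin{cases}c\,\eta d,&\eta\le1,\\ c\,d^{2/3},&\eta\ge1.\end{cases}$$

For every schedule, the maximum is at least $c\,\eta_nd$.

For two constant paths and $\eta\le1$, the theorem says that the first term of (3) is incurred, up to a constant, whatever the prior. In particular, at the value $\eta=1$ used in the simulations of [1], every weighting has linear worst-case regret.

*Proof of Theorem 1:* Give all constituents zero loss when $u_t=v_t$, and renumber the other times $1,\dots,d$. For $g\in[-1,1]^d$, let $l_t(u_t)=(1-g_t)/2$, and let every other constituent have loss $(1+g_t)/2$. For a path drawn from $W$, put $\sigma_t=1$ if it agrees with $u$ at time $t$, and $\sigma_t=-1$ otherwise. With $\beta_t=\eta_t/2$, define

$$x_t=2p_t(u_t)-1=\frac{E_W[\sigma_t\exp(\beta_t\sum_{s<t}g_s\sigma_s)]}{E_W[\exp(\beta_t\sum_{s<t}g_s\sigma_s)]}.$$

Let $S_T=\sum_{t\le T}g_t$, $G_T=\sum_{t\le T}g_tx_t$, and $\rho=2\max\{R(u),R(v)\}$. The regrets against $u$ and $v$ are $(S_d-G_d)/2$ and $(-S_d-G_d)/2$. Since a sequence can be padded with zeros,

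$$|S_T|-G_T\le\rho\qquad\text{for all }g\text{ and all }T\le d.\tag{5}$$

Choosing $g_1=\pm1$ with $g_1x_1\le0$ shows that $\rho\ge1$.

*Small rates.* The idea is as follows. On a sequence without drift, the algorithm must hedge, which makes the moment generating function large. A small drift of either sign forces the algorithm to commit, which makes that function small. For small $\rho$, these two facts contradict convexity.

Assume first that $1/2\ge\beta=\beta_1\ge\dots\ge\beta_d\ge\beta/2$. For $\gamma>0$, let

$$F_t(\gamma;g)=\frac1\gamma\ln E_W\exp\Big(\gamma\sum_{s\le t}g_s\sigma_s\Big).$$

This function is convex in $g$ and nondecreasing in $\gamma$, and $\gamma F_t(\gamma;g)$ is convex in $\gamma$. With $z=\beta_tg_t$, define $\psi_t$ by

$$F_t(\beta_t;g)-F_{t-1}(\beta_t;g)=\beta_t^{-1}\ln(\cosh z+x_t\sinh z)=g_tx_t+\psi_t.$$

The second derivative in $z$ of the logarithm is $(1-x_t^2)/(\cosh z+x_t\sinh z)^2$. Its denominator lies in $[1/3,3]$ for $|z|\le1/2$, so Taylor's formula gives

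$$\tfrac16\beta_tg_t^2(1-x_t^2)\le\psi_t\le\tfrac32\beta_tg_t^2(1-x_t^2).\tag{6}$$

Summing over time yields

$$F_T(\beta_T;g)=G_T+\sum_{t\le T}\psi_t-\sum_{t<T}\big[F_t(\beta_t;g)-F_t(\beta_{t+1};g)\big],\tag{7}$$

where every bracket is nonnegative.

We now generate a random sequence $g$, and write $E$ for expectation over it. If $|x_t|\le1/2$, let $g_t=\pm1/4$ with equal probabilities. Otherwise, let $g_t=-\frac14\operatorname{sign}x_t$. Let $\kappa$ count the steps of the second kind, and let $\bar g_t=E[g_t\mid g_1,\dots,g_{t-1}]$. By (5), $-\rho\le EG_d\le-E\kappa/8$. Hence

$$E\kappa\le8\rho,\qquad E\sum_t|\bar g_t|\le2\rho.\tag{8}$$

By (6), each step of the first kind has $\psi_t\ge\beta/256$. Therefore

$$E\Big[G_d+\sum_t\psi_t\Big]\ge-\rho+\frac\beta{256}(d-8\rho).\tag{9}$$

Next, fix $0<\delta\le1/2$ and run the algorithm on the two sequences $g^\pm_t=2g_t\pm\delta$. We mark the resulting quantities by $\pm$. The response $x_t^+$ depends only on $g_1,\dots,g_{t-1}$, so (5) gives

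$$E\sum_{t\le T}(2\bar g_t+\delta)(1-x_t^+)\le\rho.$$

With (8), this implies $E\sum_{t\le T}(1-x_t^+)\le9\rho/\delta$. Also, $EG_T^+\le4\rho+\delta d$, and $\psi_t^+\le3\beta(1-x_t^+)$ by (6). It follows from (7) that

$$EF_T(\beta_T;g^+)\le U\triangleq4\rho+\delta d+27\beta\rho/\delta.$$

The same bound holds for $g^-$, using the other sign in (5) and $1+x_t^-$ in place of $1-x_t^+$. Since $2g$ is the midpoint of $g^+$ and $g^-$, convexity gives $EF_T(\beta_T;2g)\le U$ for every $T$.

Write $h_t(\gamma)=EF_t(\gamma;g)$. Since $F_t(\gamma;2g)=2F_t(2\gamma;g)$, we have shown that $h_t(2\beta_t)\le U/2$. Jensen's inequality and (8) give, for every $\gamma>0$,

$$h_t(\gamma)\ge E\sum_{s\le t}\bar g_s\,E_W\sigma_s\ge-2\rho\ge-U/2.$$

Let $\Delta_t=\beta_t-\beta_{t+1}$ and $\omega=\Delta_t/(\beta_t+\Delta_t)$, so that $\beta_t=(1-\omega)\beta_{t+1}+\omega\cdot2\beta_t$. Convexity of $\gamma h_t(\gamma)$ yields

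$$h_t(\beta_t)-h_t(\beta_{t+1})\le2\omega\big[h_t(2\beta_t)-h_t(\beta_{t+1})\big]\le4U\Delta_t/\beta.$$

These terms sum to at most $2U$, and $h_d(\beta_d)\le U/2$. Hence (7) and (9) give

$$\frac\beta{256}(d-8\rho)-\rho\le\frac52\Big(4\rho+\delta d+\frac{27\beta\rho}\delta\Big).$$

Taking $\delta=\beta/1280$, we obtain

$$\rho\ge c\,\beta d.\tag{10}$$

This proves the claim for constant $\eta\le1$. For a general schedule, group the times according to $2^k\beta_d\le\beta_t<2^{k+1}\beta_d$, $k\ge0$. Some group $k$ has at least $2^{-k-1}d$ members. Setting $g_t=0$ outside this group and applying (10) to it gives $\rho\ge c\beta_dd$.

*Large rates.* Let the rate be constant, with $\beta\ge1/2$, and put $\tau=\lfloor\sqrt\rho\rfloor$. On the sequence $g/(2\beta)$, the algorithm responds as the algorithm with parameter $1/2$ does on $g$. The latter therefore satisfies (5) with $2\beta\rho$ in place of $\rho$, and (10) gives $\beta\rho\ge cd$. If $\beta<12\tau$, then $\rho^{3/2}\ge cd$, as required.

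Assume now that $\beta\ge12\tau$. We show that, while the algorithm hedges, it sees the signs of the recent $g_t$ but hardly their magnitudes. Define

$$P_t=\frac{S_t^2}{32\rho}-G_t.$$

We build a deterministic sequence from windows of at most $\tau$ steps. Each window will start at a time $s$ with $P_s\ge0$ and $|S_s|\le2\rho$, as is the case for $s=0$. Within the window, $|S_t|\le3\rho$, because $\tau\le\rho$.

Let $\nu$ be the law of $\sigma$ reweighted by $\exp(\beta\sum_{t\le s}g_t\sigma_t)$, and let $\mu=S_s/(16\rho)$. For $i=1,\dots,\tau$ in turn, compute

$$z_i=E_\nu[\sigma_{s+i}\mid\sigma_{s+1}=e_1,\dots,\sigma_{s+i-1}=e_{i-1}].$$

If $|z_i|>1/2$, stop. Otherwise, choose $e_i\in\{-1,1\}$ with $e_i(\mu-z_i)\ge0$. Let $k\le\tau$ be the number of signs chosen. Every conditioning event above has $\nu$-probability at least $4^{-\tau}$.

For $\theta\in\{-1,1\}$, consider the continuation

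$$g_{s+i}=\tfrac34e_i+\tfrac14\theta,\qquad i=1,\dots,k.$$

Here $e_ig_{s+i}\ge1/2$. Thus the exponential factor contributed by the first $i-1$ steps of the window is constant on the $i$th conditioning event, and it is smaller by a factor of at least $e^\beta$ off that event. For either $\theta$, it follows that

$$|x_{s+i}-z_i|\le\varepsilon\triangleq2\cdot4^\tau e^{-\beta},\qquad i\le\min\{k+1,\tau\}.$$

Note that $\tau\varepsilon\le(8e^{-12})^\tau<2^{-12}$. We now have

$$P_{s+k}-P_s\ge\sum_{i\le k}g_{s+i}(\mu-z_i)+\frac1{32\rho}\Big(\sum_{i\le k}g_{s+i}\Big)^2-k\varepsilon.$$

The quantities $k$, $e_i$, and $z_i$ do not depend on $\theta$. So the right side, averaged over $\theta$, is at least $k^2/(512\rho)-k\varepsilon$. We fix a $\theta$ that does at least this well.

If $k=\tau$, the window ends, and $k^2/(512\rho)\ge2^{-11}$. If $k<\tau$, we append the step $g_{s+k+1}=-\operatorname{sign}z_{k+1}$, which raises $P$ by at least $\frac12-\varepsilon-\frac3{16}$. In both cases, the window raises $P$ by at least $2^{-11}-\tau\varepsilon\ge2^{-12}$.

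At the end of the window, $P\ge0$ and $|S|\le3\rho$, so $G\le9\rho/32$. Then (5) gives $|S|\le2\rho$, and the next window can start. It also gives $P\le S^2/(32\rho)-|S|+\rho\le\rho$. At least $\lfloor d/\tau\rfloor$ windows fit in $d$ steps. Hence $\lfloor d/\tau\rfloor\le2^{12}\rho$, and $d\le2^{13}\rho^{3/2}$. □

We next apply Theorem 1 to switching.

**Theorem 2:** Let $m,n\ge2$, and take the infima below over all weightings and all constant $\eta>0$.

(a) For every $0\le r<n$,

$$\inf_{W,\eta}R_r\asymp\min\Big\{n,\sqrt{n\big(r\ln(n/r)+(r+1)\ln m\big)}\Big\}.$$

(b) With constants that may depend on $m$,

$$\inf_{W,\eta}\ \max_{0\le r<n}\frac{R_r}{\sqrt{n(r+1)}}\asymp n^{1/6}.$$

Both lower bounds also hold for every schedule.

By part (a), for fixed $m$ and $r\ge1$, no weighting improves the tuned bound of [1] by more than a constant factor, although that bound exceeds (4) by a factor of order $\sqrt{\ln n}$. By part (b), for large $n$, no weighting delivers the tuned bound for all $r$ with a single $\eta$. Restarting on intervals of doubling length does not help. One such interval covers at least $n/3$ of the first $n$ steps, and we may apply the theorem there with zero losses elsewhere.

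*Proof of Theorem 2:* Let $b=\lfloor n/(r+1)\rfloor$. We construct losses in consecutive blocks of length $b$, with zero loss at all unused times.

We first recall why (4) bounds every algorithm from below. Cut each of $r+1$ blocks into $h=\min\{b,\lfloor\log_2m\rfloor\}$ pieces of length $\lfloor b/h\rfloor$. On piece $i$, let $l_t(j)$ be the $i$th binary digit of $j-1$ plus a fair bit drawn at time $t$, modulo two. Every algorithm has mean loss $1/2$ per step. The best constituent for the block improves on this by $c\sqrt{b/h}$ per piece in expectation. So $R_r\ge c(r+1)\sqrt{bh}$, which is of order (4).

After any history, the algorithm on the next block again has the form (1), with the current posterior as its weighting. Applying Theorem 1 to two constant paths in each of $r+1$ successive blocks gives

$$R_r\ge c(r+1)\min\{\eta b,b^{2/3}\}.\tag{11}$$

We also need a bound that is large when $\eta$ is small. The argument is of the packing type used in differential privacy [14]. Fix a block and the history before it. For $s=1,\dots,b+1$, define array $s$ as follows: constituent 1 has zero loss before step $s$ of the block, constituent 2 has zero loss from step $s$ on, and all other losses are one. Let $B$ be the largest expected loss of the algorithm in the block over these arrays. The first step shows that $B\ge1/2$. We claim that

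$$B\ge\frac{\ln(1+\eta b)}{8\eta}.\tag{12}$$

Put $k=\lceil2B\rceil$. If $k>b$, then $B>b/2$ and (12) holds. Otherwise, let $f_t$ be the probability of constituent 2 at step $t$ on array $b+1$, so that $\sum_tf_t\le B$. The block contains at least $b/(2k)$ disjoint intervals of length $k$. One of them, starting at $s$, say, has $\sum_{i=0}^{k-1}f_{s+i}\le2kB/b$.

Before step $s+i$, the losses of any path on arrays $s$ and $b+1$ differ by at most $i$. Thus, on array $s$, constituent 2 has probability at most $e^{2\eta i}f_{s+i}$ at that step. Since $k-1\le2B$,

$$k/2\ge B\ge k-e^{4\eta B}\,2kB/b.$$

With $z=4\eta B$, this says that $\eta b\le ze^z$. As $ze^z\le e^{2z}-1$, (12) follows.

For $r\ge1$, use the worst array in each of $\lceil r/2\rceil$ successive blocks. A path with at most $r$ switches then has zero loss, so

$$R_r\ge\frac r{16\eta}\ln(1+\eta b).\tag{13}$$

The right side decreases in $\eta$.

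For a schedule, both (11) and (13) hold with $\eta=\eta_{\lceil n/2\rceil}$. Indeed, Theorem 1 on the first half gives $R_0\ge c\eta n$, which implies (11). The blocks used for (13) fit in the second half, where $\eta_t\le\eta$.

To prove the lower bound in (a) for $r\ge1$, use (11) when $\eta\ge\sqrt{\ln(1+b)/b}$, and (13) otherwise. Either gives $R_r\ge cr\sqrt{b\ln(1+b)}$. Since $b\ge n/(4r)$ and $(1+b)^2\ge n/r$, this is at least $c\sqrt{nr\ln(n/r)}$. Together with (4), it proves the lower bound.

For the upper bound in (a), let $W$ be uniform on the paths with at most $r$ switches. There are at most $m^{r+1}(en/r)^r$ of them. Optimize $\eta$ in (3), and note that $R_r\le n$ always.

For the lower bound in (b), suppose first that $\eta\ge n^{-1/3}$. Then (11) gives $R_0\ge cn^{2/3}$. If $\eta<n^{-1/3}$, then (13) with $r=\lfloor n^{2/3}\rfloor$ gives $R_r\ge cn$. In both cases the ratio is at least $cn^{1/6}$.

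For the upper bound in (b), take $\eta=n^{-1/3}$, and divide time into $N\asymp n^{2/3}$ cells of length at most $\lceil n^{1/3}\rceil$. For $i=0,\dots,N$, spread mass at least $2^{-i-1}$ uniformly over the paths that are constant on cells and have at most $i$ switches. Freezing a path with $r$ switches at the start of each cell adds no switches and changes at most $r\lceil n^{1/3}\rceil$ entries. For $r\le N$, (3) therefore gives

$$R_r\le r\lceil n^{1/3}\rceil+\frac{n^{2/3}}8+n^{1/3}\Big[(r+1)\ln(2m)+r\ln\frac{eN}r\Big].$$

Since $r\le r\ln(eN/r)\le2\sqrt{rN}$, this is at most $Cn^{2/3}\sqrt{r+1}\,\ln(2m)$. For $r>N$, the same bound follows from $R_r\le n$. □

Theorem 1 also settles the question for other competition classes.

**Corollary:** Let $\mathcal F$ be any set of paths that contains two paths differing at all $n$ times. Let $N(d)$ be the least number of Hamming balls of radius $d$ that cover $\mathcal F$. For every constant $\eta\le1$,

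$$\inf_W\max_{u\in\mathcal F}R(u)\asymp\eta n+\min_{d\ge0}\Big\{d+\frac{\ln N(d)}\eta\Big\}.$$

Thus, at these rates, a uniform prior on a single cover is optimal up to constants. The gains that chaining obtains from covers at many scales [15] cannot be obtained by mixing those covers into a prior.

*Proof of the Corollary:* The upper bound is (3) applied to a cover. For the lower bound, let $R=\max_{u\in\mathcal F}R(u)$, so that $R\ge c\eta n$ by Theorem 1. Put $a=e^{-\eta R}<1$.

Given $u\in\mathcal F$, take $l_t(j)=\mathbf 1\{j\ne u_t\}$, so that $L_n$ is the Hamming distance from $u$. By (2) and Jensen's inequality, $E_We^{-\eta L_n}\ge a$. If $\omega$ is the weight of the ball of radius $3R$ about $u$, then $a\le\omega+(1-\omega)a^3$. Hence

$$\omega\ge\frac{a(1+a)}{1+a+a^2}\ge\frac{2a}3.$$

A maximal subset of $\mathcal F$ with mutual distances above $6R$ therefore has at most $\frac32e^{\eta R}$ members, and so $N(6R)\le\frac32e^{\eta R}$. Since $\ln N\le3\ln(2N/3)$ for $N\ge2$, we obtain $\ln N(6R)\le3\eta R$. The minimum over $d$ is thus at most $9R$. □

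## III. Randomized Weighting Algorithm

The sequences constructed above depend on $W$. Since the algorithm is randomized anyway, we may spend some of its randomness on $W$ itself. It suffices to multiply the fixed-share weight of each path by a random factor that depends only on the *last* constituent on the path.

The analysis uses the perturbed-leader technique of Kalai and Vempala [16]. Offsetting the perturbations by complexity penalties follows [17], and the construction is close in spirit to the use of work functions for task systems [18].

**Algorithm**

**Step 1:** Fix $n\ge2$, $\eta>0$, an integer $K\ge0$, and rates $0<\lambda_0<\dots<\lambda_K$. Put

$$\Lambda=\ln(m+1),\qquad a_k=\Lambda/\lambda_k,\qquad\alpha_k=e^{-\eta a_k}/n^2,\qquad s_k=3n\lambda_k.$$

Draw, all independently, variables $\xi_{k,j}$ with density proportional to $e^{-\lambda_kz}$ on $[0,a_k]$, and standard exponential variables $X_k$. Set $\zeta_k=s_k(X_k-k)$ and $w_1(k,j)=1/m$.

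**Step 2:** For $t=1,\dots,n$:

**Step 2.1** Select $j$ with probability proportional to $\sum_kw_t(k,j)e^{\eta\zeta_k}B_t(k,j)$, and output $\hat y_j[t]$. Here

$$B_t(k,j)=(1-\alpha_k)^{n-t}e^{\eta\xi_{k,j}}+\frac{1-(1-\alpha_k)^{n-t}}m\sum_{j'}e^{\eta\xi_{k,j'}}.$$

**Step 2.2** For all $k$ and $j$, set

$$w_{t+1}(k,j)=(1-\alpha_k)w_t(k,j)e^{-\eta l_t(j)}+\frac{\alpha_k}m\sum_{j'}w_t(k,j')e^{-\eta l_t(j')}.$$

Let $Q_k$ be the law of the Markov chain that starts uniformly and, at each step, redraws its state uniformly with probability $\alpha_k$. Then $w_t$ and $B_t$ are the forward and backward variables of this chain, and the algorithm is exactly (1) with

$$W(u)\propto\sum_{k=0}^KQ_k(u)\,e^{\eta(\zeta_k+\xi_{k,u_n})}.\tag{14}$$

It takes $O(m(K+1))$ arithmetic operations per sample.

**Theorem 3:** Fix the losses in advance, and let $u$ have at most $r<n$ switches. Let $\bar R=E\sum_t\langle p_t,l_t\rangle-L_n(u)$, where the expectation is over Step 1.

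(a) If $K=0$ and $\lambda_0=\sqrt{(r+1)\Lambda/(2n)}$, then

$$\bar R\le\sqrt{8n(r+1)\ln(m+1)}+\frac{(r+1)\ln(mn^2)}\eta+8.$$

(b) If $K=\lceil\log_2n\rceil$ and $\lambda_k=2^k\sqrt{\Lambda/n}$, which do not depend on $r$, then

$$\bar R\le C\sqrt{n(r+1)\ln(m)\ln(r+2)}+\frac{(r+3)\ln(mn^2)}\eta.$$

For $\eta\ge\ln(mn^2)$, part (a) and the trivial bound $\bar R\le n$ give the minimax order (4). Part (b) then replaces the factor $n^{1/6}$ by $\sqrt{\ln(r+2)}$. Such regret is already attainable by other algorithms [10]; the point is that it is attained within the form (1). For instance, take $\eta=1$ and fix $m$ and $r$. Every realization of (14) has linear worst-case regret by Theorem 1, yet the expected regret is $O(\sqrt n)$ on each individual sequence.

*Proof of Theorem 3:* Define

$$q_t(k,j)\propto w_t(k,j)e^{\eta(\zeta_k+\xi_{k,j})},$$

normalized over all pairs $(k,j)$, and let $q_t(k)=\sum_jq_t(k,j)$. Let $p_t^+$ and $q_t^+$ be obtained from $p_t$ and $q_t$ by multiplying by $e^{-\eta l_t(j)}$ and normalizing.

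By the choice of $\alpha_k$, the ratio $B_t(k,j)/e^{\eta\xi_{k,j}}$ lies in $[1-1/n,1+1/n]$. Thus $p_t$ and the $j$-marginal of $q_t$ agree within a factor $1+4/n$, and so do $p_t^+$ and the $j$-marginal of $q_t^+$. Hence

$$\sum_t\langle p_t,l_t\rangle\le\sum_t\langle p_t^+,l_t\rangle+\sum_tD_t+8,\qquad D_t\triangleq\sum_{k,j}\big(q_t(k,j)-q_t^+(k,j)\big)l_t(j).\tag{15}$$

Write $Z_{k,t}=E_{Q_k}e^{-\eta L_t}$ and $\Psi=\eta^{-1}\ln\sum_kZ_{k,n}e^{\eta\zeta_k}$. Jensen's inequality under $p_t^+$ gives $\langle p_t^+,l_t\rangle\le-\eta^{-1}\ln\sum_jp_t(j)e^{-\eta l_t(j)}$. By (2), (14), and $0\le\xi_{k,j}\le a_0$,

$$\sum_t\langle p_t^+,l_t\rangle\le-\Psi+a_0+\max_k\zeta_k+\frac{\ln(K+1)}\eta.\tag{16}$$

Since $(1-\alpha_k)^n\ge1/2$, we also have $Q_k(u)\ge(\alpha_k/m)^r/(2m)$. Therefore

$$-\frac1\eta\ln Z_{k,n}\le L_n(u)+ra_k+\frac{(r+1)\ln(mn^2)}\eta.\tag{17}$$

We next bound $ED_t$. The variables $w_t$ are not random. If $\xi_{k,j}$ is increased by one, the new value of $q_t^+(k,j)$ is at least the old value of $q_t(k,j)$. A change of variable therefore gives

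$$Eq_t^+(k,j)\ge e^{-\lambda_k}E\big[q_t(k,j)\mathbf 1\{\xi_{k,j}\le a_k-1\}\big].$$

The excluded event has probability at most $(e^{\lambda_k}-1)/(e^{\lambda_ka_k}-1)=(e^{\lambda_k}-1)/m$. Let $\bar q_t(k)$ be the value of $q_t(k)$ when all of $\xi_{k,1},\dots,\xi_{k,m}$ are set to $a_k$. It bounds $q_t(k,j)$ from above and is independent of $\xi_{k,j}$. Using $1-e^{-\lambda_k}\le\lambda_k$, we obtain

$$Eq_t(k,j)-Eq_t^+(k,j)\le\lambda_k\big(Eq_t(k,j)+E\bar q_t(k)/m\big),$$

and so

$$ED_t\le\sum_k\lambda_k\big(Eq_t(k)+E\bar q_t(k)\big).\tag{18}$$

For $K=0$, the right side is $2\lambda_0$, and $\zeta_0$ cancels in (16). Then (15)–(17) give

$$\bar R\le2n\lambda_0+(r+1)a_0+\frac{(r+1)\ln(mn^2)}\eta+8,$$

which is (a).

For (b), note that $\bar q_t(k)$ is at most the value of $q_t(k)$ with $\zeta_k$ increased by $a_k$. As $a_k/s_k\le1/3$, a change of variable in $X_k$ gives $E\bar q_t(k)\le2Eq_t(k)$. Thus (18) becomes

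$$ED_t\le\frac1n\sum_ks_kEq_t(k).\tag{19}$$

Fix $i\in\{0,\dots,K\}$. The terms with $k\le i$ contribute at most $s_i$ to the sum in (19). We show that the remaining terms are paid for by $-\Psi$ in (16). For $k\ge i$, define

$$\Gamma_{t,k}=\frac1\eta\ln\frac{\sum_{k'=i}^k\sum_jw_t(k',j)e^{\eta(\zeta_{k'}+\xi_{k',j})}}{Z_{i,t-1}e^{\eta\zeta_i}}.$$

These quantities are nonnegative, because $\sum_jw_t(k,j)=Z_{k,t-1}$. For $k>i$, we have $\partial\Gamma_{t,k}/\partial X_k\ge s_kq_t(k)$, and the value of $\Gamma_{t,k}$ at $X_k=0$ is at least $\Gamma_{t,k-1}$. The identity $Ef'(X_k)=Ef(X_k)-f(0)$ then gives $s_kEq_t(k)\le E[\Gamma_{t,k}-\Gamma_{t,k-1}]$. Summing over $k$,

$$nED_t\le s_i+E\Gamma_{t,K}.\tag{20}$$

For $k\ge i$ we have $\alpha_k\ge\alpha_i$. So every initial or transition probability of $Q_k$ is at least $\alpha_i/m$, and it is also at least $1-\alpha_k$ times the corresponding probability of $Q_i$. Use the first bound at time $t$ and the second at all later times. This shows that the probability of a continuation from time $t$ on under $Q_k$, after any past, is at least $\alpha_i/(2m)$ times its probability under $Q_i$ after any past. It follows that

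$$\frac{Z_{k,n}}{Z_{k,t-1}}\ge\frac{\alpha_i}{2m}\cdot\frac{Z_{i,n}}{Z_{i,t-1}}.$$

Together with $\xi_{k,j}\le a_i$ for $k\ge i$, this yields

$$\Gamma_{t,K}\le2a_i+\frac{\ln(2mn^2)}\eta+\Psi-\frac1\eta\ln Z_{i,n}-\zeta_i.\tag{21}$$

When we combine (15)–(17), (20), and (21), the terms in $\Psi$ cancel. Moreover, $s_i-E\zeta_i=is_i$, $2(K+1)\le mn^2$, and

$$E\max_k\zeta_k\le\sum_ks_ke^{-k}\le12\sqrt{n\Lambda}.$$

We conclude that

$$\bar R\le\sqrt{n\Lambda}\,\big[13+3i2^i+(r+2)2^{-i}\big]+\frac{(r+3)\ln(mn^2)}\eta+8.$$

Finally, choose $i$ with $2^i\le\sqrt{(r+2)/\ln(r+2)}<2^{i+1}$. Then $0\le i\le K$ and $i\le C\ln(r+2)$, which proves (b). □

## IV. Conclusion

For general bounded losses and constant learning rates, we found the best order of switching regret that any fixed weighting of paths can achieve. The logarithm of the data length in [1] cannot be removed by a better prior. For fixed $m$, not knowing the number of switches costs a factor of order $n^{1/6}$. On sequences fixed in advance, one random draw of the weights removes the first penalty and reduces the second to $O(\sqrt{\ln(r+2)})$.

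Our lower bounds concern the form (1) with constant rates or with nonincreasing schedules bounded by one. They do not cover learning rates that depend on the data, and their constants are small and have not been optimized. We do not know whether the exponent $2/3$ in Theorem 1 is sharp for large $\eta$, or whether random weightings need the factor $\sqrt{\ln(r+2)}$.
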